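\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\Vh}{\mathcal{V}_h}
\newcommand{\Sig}{\vec{\Sigma}}
\newcommand{\mass}{\vec{M}^{(h)}}
\newcommand{\rate}{\tilde{\rho}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\op}[1]{\|#1\|_{2\to2}}
\newcommand{\ld}[1]{\|#1\|_{L^2(\dom)}}
\newcommand{\ldd}[1]{\|#1\|_{L^2(\dom\times\dom)}}

\title{On the Reconstruction of Covariance Operators from Random Discrete Data:
A Short Proof without Spectral Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
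The covariance of a random field often has to be recovered from finitely many
samples, each known only in a finite element space. Griebel, Li and Rieger
bounded the expected error of the method that tapers the sample covariance and
retains $L$ eigenpairs. Their proof follows each eigenpair through
discretization and sampling. We give a short, self-contained proof of their
theorem in which no eigenfunctions are compared. It rests on Weyl's inequality
and on the fact that two $L$-term expansions differ by an operator of rank at
most $2L$. The eigenvalue decay and the tapering estimate are proved as well.
The argument yields a stronger bound, valid for all truncation levels, mesh
sizes and sample sizes, in which spectral gaps do not appear.
\end{abstract}

\begin{center}
MSC codes: 41A25, 15A42, 60G60, 62H12
\end{center}

\section{Introduction}\label{sec:intro}
Simulations with uncertain input usually start from a truncated
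Karhunen-Lo\`eve (KL) expansion. If the input is known only through
measurements, then this expansion must be computed from an estimated covariance.
The result carries a truncation error, a spatial error and a sampling error.
Griebel, Li and Rieger \cite{GLR} analyzed these errors together, in the
following setting.

Let $\kappa\ne0$ be a centered Gaussian field on a bounded polyhedral Lipschitz
domain $\dom\subset\R^d$. Its covariance kernel
$R(\vec x,\vec x')=\E[\kappa(\vec x)\kappa(\vec x')]$ has eigenvalues
$\lambda_1\ge\lambda_2\ge\dots\ge0$.

\begin{assumption}\label{A:reg}
For some $s>0$ we have $C_{H^s}^2:=\E\|\kappa\|_{H^s(\dom)}^2<\infty$.
\end{assumption}

This follows from the regularity hypotheses of \cite{GLR}, which are used there
with $s>d/2$. Let $\Vh$ be the space of continuous piecewise polynomials of
degree $\lceil s\rceil$ on a shape-regular, quasi-uniform triangulation of mesh
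size $h\le1$. Let $Q_h$ be its dimension and $\Pi_h$ the $L^2$ projection onto
it. Standard finite element theory \cite{BS} gives
\begin{equation}\label{eq:fe}
Q_h\sim h^{-d},\qquad
\ld{v-\Pi_hv}\lesssim h^s\|v\|_{H^s(\dom)}\quad\text{for } v\in H^s(\dom).
\end{equation}
Choose any basis $\vec\theta=(\theta_1,\dots,\theta_{Q_h})^T$ of $\Vh$. Its mass
matrix is $\mass=((\theta_j,\theta_k)_{L^2(\dom)})_{j,k}$, and we abbreviate
$\mu:=\lambda_{\max}(\mass)$. The discretized field is
$\kappa^{(h)}:=\Pi_h\kappa=\vec K\cdot\vec\theta$. Its coefficient vector
$\vec K$ is centered Gaussian, with covariance matrix $\Sig$.

\begin{assumption}\label{A:decay}
There are $\alpha,C_{\mathcal F;1},C_{\mathcal F;2}>0$ such that, for all
integers $c\ge1$,
\[
\max_j\sum_{k:\,|j-k|>c}|\Sig_{j,k}|\le C_{\mathcal F;1}c^{-\alpha},
\qquad \lambda_{\max}(\Sig)\le C_{\mathcal F;2}.
\]
\end{assumption}

Both assumptions are in force throughout. The data are $M$ independent copies
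$\vec K_1,\dots,\vec K_M$ of $\vec K$, with sample mean $\bar{\vec K}$. Writing
$\circ$ for the entrywise product, the tapering estimator is
\[
\widehat\Sig:=\vec W\circ\bar\Sig,\qquad
\bar\Sig:=\frac1M\sum_{m=1}^M(\vec K_m-\bar{\vec K})(\vec K_m-\bar{\vec K})^T,
\]
with weights $\vec W_{j,k}:=\min\{1,\,2(1-|j-k|/\tau)_+\}$. If
$Q_h\ge M^{1/(2\alpha+1)}$, then $\tau$ is $M^{1/(2\alpha+1)}$ rounded to a
positive even integer. Otherwise $\bar\Sig$ is used without tapering, which we
express by setting $\tau=2Q_h$. The associated rate is
\begin{equation}\label{eq:rho}
\rate=\rate_h(M):=
\begin{cases}
M^{-\frac{2\alpha}{2\alpha+1}}+d\log(h^{-1})/M,& Q_h\ge M^{\frac1{2\alpha+1}},\\
h^{-d}/M,& Q_h<M^{\frac1{2\alpha+1}}.
\end{cases}
\end{equation}
Finally, one solves the generalized eigenvalue problem
\begin{equation}\label{eq:evp}
\mass\widehat\Sig\mass\vec\Phi_\ell=\lambda_\ell^{(h;M)}\mass\vec\Phi_\ell ,
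\end{equation}
with non-increasing eigenvalues and $L^2$-orthonormal functions
$\phi_\ell^{(h;M)}:=\vec\Phi_\ell\cdot\vec\theta$. Ties may be resolved in any
measurable way. For $1\le L\le Q_h$, the reconstruction of $R$ is
\[
R^{(L;h;M)}(\vec x,\vec x'):=\sum_{\ell=1}^L\lambda_\ell^{(h;M)}
\phi_\ell^{(h;M)}(\vec x)\,\phi_\ell^{(h;M)}(\vec x').
\]

The main result of \cite{GLR}, Theorem 4.2 there, bounds the expected error of
this reconstruction. Both its hypotheses and its conclusion involve the gaps
between the leading eigenvalues of $R$. The proof combines the Galerkin
eigenvalue theory of Babu\v{s}ka and Osborn \cite{BO}, the Davis-Kahan theorem,
and a tail bound for the event that sampling closes a gap.

Our aim is to prove that theorem without these tools. In Theorem~\ref{thm:free}
we show that
\[
\E\ldd{R-R^{(L;h;M)}}\lesssim
L^{-\frac{2s}d-\frac12}+h^s+L^{\frac12}\mu\,(\rate^{\frac12}+\rate)
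\]
for all $h$, $M$ and $L\le Q_h$. The theorem of \cite{GLR} is deduced from this
as Theorem~\ref{thm:GLR}. The idea is to compare two truncated expansions as
whole operators. This crude comparison loses a term of size
$L^{1/2}\lambda_{L+1}$, which is covered by the truncation term
$L^{-2s/d-1/2}$ already present in the bound. The individual techniques are
known, and we credit them where they are used. Our contribution is the
observation that they suffice.

Section~\ref{sec:prelim} lists the textbook facts that we need.
Section~\ref{sec:kl} treats truncation, and Section~\ref{sec:cov} treats the
spatial and sampling errors. The two theorems are proved in
Section~\ref{sec:error} and discussed in Section~\ref{sec:disc}.
Section~\ref{sec:concl} concludes.

\subsection{Notation and basic facts}\label{sec:prelim}
As in \cite{GLR}, the constants hidden in $\lesssim$ and $\sim$ do not depend on
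$L$, $h$ or $M$. The operator norm is $\op{\cdot}$ and the Hilbert-Schmidt norm
is $\hs{\cdot}$. We identify a kernel with its integral operator, so that
$\ldd{\cdot}=\hs{\cdot}$. Besides \eqref{eq:fe}, we use four standard facts; for
the first three see \cite{Bhatia,Vershynin}.
\begin{enumerate}
\item[(F1)] \emph{Weyl's inequality.} The non-increasingly ordered eigenvalues
of self-adjoint operators $A,B$ on a finite-dimensional space satisfy
$|a_\ell-b_\ell|\le\op{A-B}$.
\item[(F2)] \emph{Optimality of the KL expansion (Ky Fan's principle).} If a
centered, square-integrable random element $\xi$ of a Hilbert space has
covariance eigenvalues $a_1\ge a_2\ge\dots$, then
$\sum_{\ell>n}a_\ell\le\E[\operatorname{dist}(\xi,U)^2]$ for each subspace $U$
with $\dim U\le n$.
\item[(F3)] \emph{Nets.} The unit sphere of $\R^n$ has a $\frac14$-net
$\mathcal N$ with at most $9^n$ points, and
$\op{\vec Y}\le2\max_{\vec v\in\mathcal N}|\vec v^T\vec Y\vec v|$ for each
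symmetric matrix $\vec Y$.
\item[(F4)] \emph{Sample variance.} For $M$ independent standard normal
variables, the sum of squared deviations from the sample mean has the law
$\chi^2_{M-1}$. Its moment generating function is $(1-2t)^{-(M-1)/2}$ for
$t<\frac12$.
\end{enumerate}

\section{Karhunen-Lo\`eve expansion: Decay and truncation}\label{sec:kl}
\subsection{Eigenvalue decay}
Let $R^{(h)}$ be the covariance kernel of $\kappa^{(h)}$, with eigenvalues
$\lambda_1^{(h)}\ge\lambda_2^{(h)}\ge\dots\ge0$. KL eigenvalues were estimated
by comparison with finite element spaces in \cite{ST} and \cite{GH}, and the
rate below is the one that \cite{GLR} takes from \cite{GL}. We apply the
comparison argument directly to the discretized field.

\begin{lemma}[Eigenvalue decay]\label{lem:decay}
For all $\ell\ge1$ we have $\lambda_\ell^{(h)}\lesssim\ell^{-\frac{2s}d-1}$,
with a constant independent of $\ell$ and $h$. The same holds for
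$\lambda_\ell$.
\end{lemma}
\begin{proof}
Let $n=\lfloor\ell/2\rfloor$. Among the finite element spaces on the successive
uniform refinements of one fixed mesh, take the finest with dimension at most
$n$, or $\{0\}$ if there is none. By \eqref{eq:fe}, the $L^2$ projection $P$
onto it satisfies $\ld{v-Pv}\lesssim\ell^{-s/d}\|v\|_{H^s(\dom)}$. Now (F2),
with $\xi=\Pi_h\kappa$ and $U$ the range of $\Pi_hP$, gives
\[
\frac\ell2\,\lambda_\ell^{(h)}\le\sum_{j>n}\lambda_j^{(h)}
\le\E\ld{\Pi_h(\kappa-P\kappa)}^2\lesssim\ell^{-\frac{2s}d}C_{H^s}^2 .
\]
For $\lambda_\ell$, replace $\Pi_h$ by the identity.
\end{proof}

\subsection{$L$-term truncation of a perturbed operator}
For a self-adjoint operator $B$ on $\Vh$ with eigenvalues
$b_1\ge\dots\ge b_{Q_h}$ and any choice of orthonormal eigenvectors $e_\ell$,
write $B_L:=\sum_{\ell\le L}b_\ell\,e_\ell\otimes e_\ell$.

Low-rank approximation is known to be stable without gaps, see \cite{AM,DI}.
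Closest to our purpose is the work of Du, Wang and Singh \cite{DWS}, who prove
gap-free Frobenius bounds and apply them to sample covariance matrices. They
obtain a leading constant near one, using a Davis-Kahan inequality and a
perturbation smaller than the first discarded eigenvalue. Since constants do not
matter here, we can combine two classical steps instead. One is the operator
norm bound recalled in \cite[Section~1]{TVV}. The other is the rank argument
found in \cite[Section~3]{DWS} and \cite[Eq.~(3)]{LHZ}. We allow $B$ to be
indefinite, because tapering need not preserve positivity.

\begin{lemma}[Stability of truncation]\label{lem:rank}
Let $A$ and $B$ be self-adjoint operators on $\Vh$. Let $A$ have eigenvalues
$a_1\ge\dots\ge a_{Q_h}\ge0$, and put $a_{Q_h+1}:=0$. Then, for
$1\le L\le Q_h$,
\[
\hs{A-B_L}\le\Big(\sum_{\ell>L}a_\ell^2\Big)^{\frac12}
+2\sqrt{2L}\,\big(a_{L+1}+\op{A-B}\big).
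\]
\end{lemma}
\begin{proof}
Put $\eta=\op{A-B}$. By (F1), $|b_\ell|\le a_{L+1}+\eta$ for all $\ell>L$. Hence
\[
\op{A_L-B_L}\le\op{A_L-A}+\op{A-B}+\op{B-B_L}\le2(a_{L+1}+\eta).
\]
The rank of $A_L-B_L$ is at most $2L$, so
$\hs{A_L-B_L}\le\sqrt{2L}\,\op{A_L-B_L}$. Adding
$\hs{A-A_L}=(\sum_{\ell>L}a_\ell^2)^{1/2}$ proves the claim.
\end{proof}

\section{Approximation of the covariance}\label{sec:cov}
\subsection{Spatial error}
The following elementary estimate, compare \cite[Lemma~3.1]{GLR}, is all that we
need on the spatial error.

\begin{lemma}[Spatial error]\label{lem:space}
We have $\ldd{R-R^{(h)}}\lesssim h^s$.
\end{lemma}
\begin{proof}
Write $R-R^{(h)}=\E[(\kappa-\kappa^{(h)})\otimes\kappa
+\kappa^{(h)}\otimes(\kappa-\kappa^{(h)})]$. The norm of the right-hand side is
at most $2\,\E[\ld{\kappa}\ld{\kappa-\kappa^{(h)}}]\lesssim h^sC_{H^s}^2$ by
\eqref{eq:fe}.
\end{proof}

\subsection{Sampling error of the tapering estimator}
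Cai, Zhang and Zhou \cite[Theorem~2]{CZZ} proved the rate $\rate^{1/2}$ for
tapering when $\log Q_h=o(M)$. We need a bound for all $h$ and $M$, and we give
its full proof. The reduction to diagonal blocks and nets is theirs. Since the
data are Gaussian, the usual exponential moment bound for a maximum then
finishes the argument.

\begin{proposition}[Sampling error]\label{prop:sample}
We have $\E\op{\widehat\Sig-\Sig}\lesssim\rate^{\frac12}+\rate$.
\end{proposition}
\begin{proof}
With $\vec X:=\bar\Sig-\Sig$ we have
$\widehat\Sig-\Sig=(\vec W\circ\Sig-\Sig)+\vec W\circ\vec X$. The first term
vanishes in the second case of \eqref{eq:rho}. In the first case, we bound this
symmetric matrix by its largest absolute row sum. Since $\vec W_{j,k}=1$ for
$|j-k|\le\tau/2$, Assumption~\ref{A:decay} gives
\begin{equation}\label{eq:bias}
\op{\vec W\circ\Sig-\Sig}\le C_{\mathcal F;1}(\tau/2)^{-\alpha}
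\lesssim M^{-\frac\alpha{2\alpha+1}}\le\rate^{\frac12}.
\end{equation}

For the second term, write $\vec W=2\vec F_\tau-\vec F_{\tau/2}$, where
$(\vec F_m)_{j,k}:=(1-|j-k|/m)_+$. There are $m$ partitions of $\mathbb Z$ into
blocks of $m$ consecutive integers, and $j,k$ share a block in exactly
$(m-|j-k|)_+$ of them. Thus $\vec F_m\circ\vec X$ is an average of
block-diagonal parts of $\vec X$. For $m\le\tau$, each block is a principal
submatrix of one of the restrictions $\vec X_i$ of $\vec X$ to the indices
$i,\dots,\min\{i+\tau-1,Q_h\}$. Apply (F3) to each $\vec X_i$ and extend the net
vectors by zero. This gives a deterministic set $\mathcal N$ of at most
$Q_h9^\tau$ unit vectors with
\[
\op{\vec W\circ\vec X}\le3\max_{1\le i\le Q_h}\op{\vec X_i}
\le6\max_{\vec v\in\mathcal N}|\vec v^T\vec X\vec v| .
\]

By (F4), applied to the scalars $\vec v\cdot\vec K_m$, we have
$M\vec v^T\vec X\vec v=(\vec v^T\Sig\vec v)(Z_{\vec v}-1)$, where $Z_{\vec v}$
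has the law of $\chi^2_{M-1}-(M-1)$. (If $\vec v^T\Sig\vec v=0$, take
$Z_{\vec v}=0$.) For $|t|\le\frac14$ we have $-t-\frac12\log(1-2t)\le2t^2$, and
hence $\E e^{tZ_{\vec v}}\le e^{2Mt^2}$. Put $u:=\log(2Q_h9^\tau)\ge1$ and
$t:=\min\{\frac14,\sqrt{u/M}\}$. Jensen's inequality yields
\[
\E\max_{\vec v\in\mathcal N}|Z_{\vec v}|
\le\frac1t\log\sum_{\vec v\in\mathcal N}
\E\big[e^{tZ_{\vec v}}+e^{-tZ_{\vec v}}\big]
\le\frac ut+2Mt\le3\sqrt{Mu}+4u .
\]
As $\vec v^T\Sig\vec v\le C_{\mathcal F;2}$, we obtain
$\E\op{\vec W\circ\vec X}\lesssim\sqrt{u/M}+u/M$. Finally,
$u\lesssim\tau+\log Q_h\lesssim M\rate$ in both cases of \eqref{eq:rho}.
\end{proof}

\section{Error analysis for the reconstructed covariance}\label{sec:error}
We now insert these estimates into Lemma~\ref{lem:rank}.

\begin{theorem}\label{thm:free}
For all $h\le1$, $M\ge1$ and $1\le L\le Q_h$,
\begin{equation}\label{eq:free}
\E\ldd{R-R^{(L;h;M)}}\lesssim
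L^{-\frac{2s}d-\frac12}+h^s+L^{\frac12}\mu\,(\rate^{\frac12}+\rate).
\end{equation}
\end{theorem}
\begin{proof}
Define $\Theta:\R^{Q_h}\to\Vh$ by $\Theta\vec v=\vec v\cdot\vec\theta$, so that
$\Theta^*\Theta=\mass$ and $\op{\Theta}^2=\mu$. Put $A:=\Theta\Sig\Theta^*$ and
$B:=\Theta\widehat\Sig\Theta^*$. The kernel of $A$ is $R^{(h)}$. Problem
\eqref{eq:evp} is equivalent to
$B\phi_\ell^{(h;M)}=\lambda_\ell^{(h;M)}\phi_\ell^{(h;M)}$, so the kernel of
$B_L$ is $R^{(L;h;M)}$. By Lemma~\ref{lem:decay},
\[
\Big(\sum_{\ell>L}(\lambda_\ell^{(h)})^2\Big)^{\frac12}
+L^{\frac12}\lambda_{L+1}^{(h)}\lesssim L^{-\frac{2s}d-\frac12}.
\]
Lemmas~\ref{lem:rank} and~\ref{lem:space} therefore give, for every realization
of the data,
\begin{equation}\label{eq:path}
\ldd{R-R^{(L;h;M)}}\lesssim
L^{-\frac{2s}d-\frac12}+h^s+L^{\frac12}\mu\,\op{\widehat\Sig-\Sig}.
\end{equation}
Take expectations and apply Proposition~\ref{prop:sample}.
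\end{proof}

To state the theorem of Griebel, Li and Rieger, let $\lambda_0:=\infty$ and
$\delta_\ell:=\min\{\lambda_{\ell-1}-\lambda_\ell,\,
\lambda_\ell-\lambda_{\ell+1}\}$, and put
\[
\delta:=\min_{1\le\ell\le L}\delta_\ell,\qquad
G(L):=\Big(\sum_{\ell=1}^L\frac{\lambda_\ell^2}{\delta_\ell^2}\Big)^{\frac12},
\qquad H(L):=\Big(\frac{\delta}{48}\Big)^2 .
\]
Their statement contains four particular constants $C,C_1,C_2,\rho_1$. We prove
it for arbitrary positive values of them.

\begin{theorem}[{\cite[Theorem~4.2]{GLR}}]\label{thm:GLR}
Fix $C,C_1,C_2,\rho_1>0$. Suppose that $1\le L\le Q_h$ and
\begin{equation}\label{eq:hyp}
\frac\delta2\ge\frac{4C_1h^{2s}}{\lambda_{L+1}},\qquad
CM^{-\frac{2\alpha}{2\alpha+1}}\le\frac{\delta}{16\mu},\qquad
C_2h^s\le\lambda_L\le L^{-\frac{2s}d-1}.
\end{equation}
Then
\begin{align*}
\E\ldd{R-R^{(L;h;M)}}\lesssim{}&L^{-\frac{2s}d-\frac12}
+\big(L^{\frac12}+G(L)\big)\rate^{\frac12}\mu\\
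&+L^{\frac12}h^{-d}\exp\big(-M\rho_1H(L)\mu^{-2}\big).
\end{align*}
\end{theorem}
\begin{proof}
By the last condition in \eqref{eq:hyp}, the term $h^s$ in \eqref{eq:free} is
absorbed by $L^{-2s/d-1/2}$. It remains to check that
\begin{equation}\label{eq:rest}
\mu\rate\lesssim\mu\rate^{\frac12}+h^{-d}\exp\big(-M\rho_1H(L)\mu^{-2}\big).
\end{equation}
Using Lemma~\ref{lem:space}, fix a constant
$\gamma\ge2\rho_1C_{\mathcal F;2}^2$ so large that
$\ldd{R-R^{(h)}}\le\lambda_1/2$ whenever $h<e^{-\gamma}$. In both cases of
\eqref{eq:rho} we have $\rate\lesssim1+\log(h^{-1})/M$. If
$\log(h^{-1})\le\gamma M$, then $\rate\lesssim1$ and \eqref{eq:rest} follows.

Otherwise $h<e^{-\gamma M}\le e^{-\gamma}$, and so
$\delta\le\lambda_1\le2\op{\Theta\Sig\Theta^*}\le2C_{\mathcal F;2}\mu$. This
gives
$M\rho_1H(L)\mu^{-2}\le M\rho_1C_{\mathcal F;2}^2\le\frac12\log(h^{-1})$, so the
last term in \eqref{eq:rest} is at least $h^{-1/2}$. The second condition in
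\eqref{eq:hyp} and $\delta\le\lambda_1$ give $\mu\lesssim M$. Hence
$\mu\rate\lesssim M+\log(h^{-1})\lesssim h^{-1/2}$, which proves
\eqref{eq:rest}.
\end{proof}

\section{Discussion}\label{sec:disc}
The proof of Theorem~\ref{thm:GLR} uses neither the first condition in
\eqref{eq:hyp} nor the term $G(L)$. The second condition and the exponential
term enter only when $h$ is exponentially small in $M$. Dropping $G(L)$ can be a
real gain. For instance, if $\lambda_\ell=c\,\ell^{-\beta}$, then
$G(L)\sim L^{3/2}$, and the factor in front of $\rate^{1/2}\mu$ falls from
$L^{3/2}$ to $L^{1/2}$.

The choice of parameters also simplifies. Let $\mu\sim1$, as for an orthonormal
basis. For a small accuracy $\varepsilon>0$, take
\[
L=\big\lceil\varepsilon^{-\frac{2d}{4s+d}}\big\rceil,\qquad
h\sim\varepsilon^{\frac1s},\qquad
M\ge\big(L\varepsilon^{-2}\big)^{\frac{2\alpha+1}{2\alpha}} .
\]
Then $L\le Q_h$ and $\log(h^{-1})\lesssim M^{1/(2\alpha+1)}$, so that
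$\rate\lesssim M^{-2\alpha/(2\alpha+1)}\le\varepsilon^2/L$. By
Theorem~\ref{thm:free}, the expected error is $\lesssim\varepsilon$. This choice
requires no knowledge of the eigenvalues of $R$, which may be multiple.

\section{Concluding remarks}\label{sec:concl}
We have derived the error estimate of \cite{GLR} from one deterministic
inequality, \eqref{eq:path}, and a first moment bound for the tapering
estimator. Since \eqref{eq:path} holds for every realization, no exceptional
event has to be controlled. It also holds for every symmetric matrix
$\widehat\Sig$, so any other covariance estimator with an operator norm bound
can be substituted. Spectral gaps remain relevant for the approximation of
individual eigenfunctions, as in \cite[Theorem~3.1]{GLR}, but they are not
needed for the reconstruction of the kernel.

\end{document}
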